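# Heavy-Traffic Delay of Message Communication over Degraded Broadcast Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Messages arrive at random at the transmitter of a $J$-receiver discrete memoryless degraded broadcast channel and must be delivered in order. Every stage of the channel has positive transition probabilities, and there is no feedback. Sayee and Mukherji showed that scheduled superposition coding stabilizes such a system inside the capacity region. We study how the mean delays must grow when the nat arrival rate vector is $(1-\delta)R$ and $\delta\to0$. Here $R$ is a regular boundary point with normal $w$, scaled so that $w\cdot R=1$. The message error rate $\varepsilon$ satisfies $\varepsilon=o(\delta^3)$ and $\ln(1/\varepsilon)=o(1/\delta)$, and the terminals share randomness and know the arrival counts. Then, (i) we derive a lower bound of order $\delta^{-2}$ that holds for every causal coding and scheduling scheme, (ii) we show that a state-independent policy with a superposition tree code meets it up to a single-letter constant factor, and (iii) for binary-input channels we show that the factor is one. For these channels, mean delays $(d_j+o(1))\delta^{-2}$ are achievable if and only if $\sum_j w_j\sqrt{V_j/(2d_j)}\le1$, where $V_j$ is the dispersion of the $j$th layer.

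## I. INTRODUCTION

A joint treatment of random message arrivals and reliable communication was given for multi-access channels in [3]. Sayee and Mukherji [1], [2] developed such a model for the degraded broadcast channel. They found the stability region of scheduled superposition block codes, showed that state-independent policies achieve it with a finite mean number of messages, and identified its limit with the capacity region. Stability regions for packet-level broadcast models were obtained later in [4]. These results do not say how large the mean number of messages has to be near the boundary.

Delay without feedback has mostly been studied under a fixed deadline. Error exponents with delay are treated in [5], and in [6] for degraded broadcast channels. Lee, Tan and Khisti [7], [8] treat single-user streaming near capacity. They prove a moderate-deviations converse for fixed deadlines on output-symmetric channels, and an achievability result for variable delay. For erasure channels, in-order delay has been analyzed within particular families of linear codes [9], [10]. For broadcast block codes, converses with an $O(\sqrt n)$ remainder appear in [11], and the second-order region of the two-receiver Gaussian channel was recently found in [12]. Block-code converses do not settle our question, because code words may overlap and decoding times may depend on the noise.

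In this paper we allow every causal encoder and every decoding rule that delivers messages in order. The channel stages are assumed to have positive transition probabilities. The nat arrival rate vector is $(1-\delta)R$, where $R$ is a regular boundary point (Definition 2.1), and the error rate vanishes as in (3) below.

We obtain three results. If the mean delays are at most $(d_j+o(1))\delta^{-2}$, then
$$\sum_j \frac{w_jV_j}{\sqrt{2\Gamma_jd_j}}\le1,$$
where $V_j\le\Gamma_j$ are single-letter quantities. Next, the same inequality with $\Gamma_j$ replaced by $V_j$ is sufficient. Finally, $\Gamma_j=V_j$ for binary inputs, whatever the output alphabets and the number of receivers. For a single binary-input link at distance $\Delta$ nats from capacity, the least mean delay is thus asymptotic to $V/(2\Delta^2)$. As far as we know, the converse is new even in this case. By comparison, the random coding bound used in [1] prescribes code lengths of order at least $\delta^{-2}\ln(1/\varepsilon)$ at this load.

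For larger input alphabets we determine the order of the delay, but we do not close the factor $\Gamma_j/V_j$. Erasure and Gaussian channels are not covered. Also, our code has unbounded encoder memory, whereas [1] limits the number of jointly encoded messages.

Several ingredients are borrowed. The code combines tree coding [6], [7] with the information-debt random walk of [22]. The converse uses Gallager's auxiliary variables [14], maximal correlation [15], reverse hypercontractivity [16], [17], and extrinsic estimates of the kind used in area theorems [18]. Its main new step is a quadratic Lyapunov inequality that converts unused capacity into delay.

Section II describes the channel, and Section III the queueing system. Section IV proves the outer bound. Section V analyzes the state-independent policy. Section VI shows that the two bounds meet for binary inputs.

## II. THE INFORMATION-THEORETIC MODEL

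The channel is a Markov chain $X\to Y_1\to\cdots\to Y_J$ on finite alphabets, with $J\ge1$. Its transition matrices $T_1,\dots,T_J$ have all entries at least $\gamma\in(0,1)$. Put $W_j=T_1\cdots T_j$. Our performance criteria involve one receiver at a time, so stochastic degradedness through such matrices is enough.

A *chain* consists of random variables $U_1,\dots,U_{J+1}$, not necessarily discrete, such that $U_{j+1}$ is a function of $U_j$ and $X$ is a function of $U_1$. The outputs are generated from $X$ by the channel. Define the *forecasts*
$$q_j=\mathbb P(Y_j=\cdot\mid U_j),\qquad r_j=\mathbb P(Y_j=\cdot\mid U_{j+1}).$$
Their entries are at least $\gamma$. We have $q_1=W_1(\cdot|X)$, and $q_j=r_{j-1}T_j$ for $j\ge2$. Put
$$\imath_j=\ln\frac{q_j(Y_j)}{r_j(Y_j)},\qquad I_j=\mathbb E\,\imath_j=I(U_j;Y_j|U_{j+1}).$$

*Theorem 2.1 (Bergmans [13], Gallager [14]):* The capacity region $\mathcal C$ is the set of nonnegative vectors dominated by $(I_1,\dots,I_J)$ for some chain. It is compact and convex. It suffices to use chains in which $U_1$ takes a bounded number of values. ∎

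*Definition 2.1:* A point $R\in\mathcal C$ with positive coordinates is *regular* if

(a) exactly one vector $w$ satisfies $w\cdot R=1=\max_{R'\in\mathcal C}w\cdot R'$, and its coordinates are positive;

(b) all *optimal* chains, meaning those with $\sum_jw_jI_j=1$, give the same law to $(X,r_1,\dots,r_J)$.

For binary inputs, Lemma 6.1 reduces (b) to the requirement that the supporting hyperplane touch $\mathcal C$ only at $R$.

Fix a regular $R$. For functions of $Y_j$, write $\mathrm{Var}_x$ and $\mathrm{Cov}_x$ for moments under $W_j(\cdot|x)$. Let $(X,r_1,\dots,r_J)$ have the law in (b), and take $U_{j+1}=(r_j,\dots,r_J)$. An *intermediate forecast* for receiver $j$ is a random probability vector $\rho$, drawn jointly with these variables before the channel acts, such that
$$\mathbb P(Y_j=\cdot\mid\rho,U_{j+1})=\rho,\qquad \mathbb P(Y_j=\cdot\mid q_j,\rho,U_{j+1})=q_j.\tag{1}$$
It describes partial knowledge of layer $j$. Define
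$$V_j=\mathbb E\,\mathrm{Var}_X\Big(\ln\frac{q_j}{r_j}\Big),\qquad \Gamma_j=\sup_\rho\ \mathbb E\,\mathrm{Cov}_X\Big(\ln\frac{q_j}{r_j},\ln\frac{q_j}{\rho}\Big).$$
The choice $\rho=r_j$ gives $V_j\le\Gamma_j<\infty$. Also $V_j>0$, since otherwise $q_j=r_j$ and $R_j=0$.

Each $T_j$ is a degraded version of an erasure channel with erasure probability $\gamma$. Hence, for $j\ge2$,
$$I(A;Y_j)\le(1-\gamma)I(A;Y_{j-1})\quad\text{whenever }A\to Y_{j-1}\to Y_j.\tag{2}$$
For the same reason, the maximal correlation of $Y_{j-1}$ and $Y_j$ is at most $\sqrt{1-\gamma}$. By tensorization [15], this bound also holds for the output sequences given any fixed input sequence.

We write $Y_{j,i}$ for the output of receiver $j$ in slot $i$, and $Y_j^t$ for its first $t$ outputs. The letter $C$ denotes a constant that does not depend on $\delta$ or on the length of the sequences. The next lemma is a form of reverse hypercontractivity [16], proved through the coupling formulation of [17].

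*Lemma 2.1:* Fix an input sequence. If each event $\mathcal A_j$ is determined by $Y_j^n$ and has probability at least $\alpha$, then $\mathbb P(\bigcap_j\mathcal A_j)\ge\alpha^{C}$.

*Proof:* In one slot, the joint output law $P$ has atoms of size at least $\gamma^J$. We claim that any laws $\nu_1,\dots,\nu_J$ have a coupling $\nu$ with $D(\nu\|P)\le C\sum_jD(\nu_j\|P_j)$. If $\sum_j\|\nu_j-P_j\|_1\le\gamma^J$, take
$$\nu=P+\sum_j(\nu_j-P_j)\otimes(\text{uniform law on the other outputs}),$$
and use $D\le\chi^2$ and Pinsker's inequality. Otherwise any coupling works, because $D(\nu\|P)\le J\ln(1/\gamma)$.

Now couple the laws of $Y_j^n$ conditioned on $\mathcal A_j$, slot by slot, applying the claim to their conditional laws given the past. The coupling is supported on $\bigcap_j\mathcal A_j$. The chain rule gives $-\ln\mathbb P(\bigcap_j\mathcal A_j)\le-C\sum_j\ln\mathbb P(\mathcal A_j)$. ∎

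*Lemma 2.2:* Let the input sequence, a variable $G\in[0,1]$ and a variable $m'$ be functions of a random variable $m$ that is independent of the channel noise. Let $f=\mathbb E[G\mid m',(Y_{j,i})_{i\in A}]$. Let $f^{(i)}$ be $f$ evaluated with $Y_{j,i}$ overwritten by a fixed symbol $y_0$. Then, for any set $B$ of slots,
$$\sum_{i\in B}\mathbb E(f^{(i)}-f)^2\le\sqrt{|B|/\gamma}.$$

*Proof:* We may assume $B\subseteq A$. By orthogonality,
$$\mathbb E(f^{(i)}-f)^2=\mathbb E(G-f^{(i)})^2-\mathbb E(G-f)^2=\mathbb E\Big[(G-f)^2\Big(\frac{1\{Y_{j,i}=y_0\}}{W_j(y_0|X_i)}-1\Big)\Big].$$
Given $m$, the last factors are independent and centered, with variances at most $1/\gamma$. Sum over $i$ and apply the Cauchy–Schwarz inequality. ∎

## III. QUEUEING-THEORETIC MODEL

As in [1], messages for receiver $j$ arrive in i.i.d. batches, one batch per slot. Their contents are independent and uniform on $M_j\ge2$ values. The mean batch size $\lambda_j$ satisfies
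$$\lambda_j\ln M_j=(1-\delta)R_j.$$
As $\delta\to0$, the $M_j$ stay fixed and the batch variances stay bounded.

All terminals share a source of randomness and know how many messages have arrived. In a *scheme*, each channel input is any function of this common information and of the messages that have arrived so far. Receiver $j$ releases irrevocable estimates of its messages in their order of arrival. It chooses the estimates and their release times causally, from its own outputs and the common information. The schemes of [1], followed by resequencing, are of this form.

Let $Q_j(t)$ be the number of messages for receiver $j$ that have arrived but have not been released by the end of slot $t$. Let $F_j(T)$ be the number that arrive by slot $T$ and receive a wrong estimate. The *mean delay*, defined through Little's formula, and the *error rate* are
$$D_j=\limsup_{T\to\infty}\frac1{\lambda_jT}\sum_{t\le T}\mathbb EQ_j(t),\qquad p_{ej}=\limsup_{T\to\infty}\frac{\mathbb EF_j(T)}{\lambda_jT}.$$

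A fixed tolerance for $p_{ej}$ would let the transmitter discard a fixed fraction of the messages, and the boundary of $\mathcal C$ would no longer be critical. We therefore fix a function $\varepsilon=\varepsilon(\delta)>0$ with
$$\varepsilon=o(\delta^3),\qquad \ln(1/\varepsilon)=o(1/\delta).\tag{3}$$
Examples are $\varepsilon=\delta^4$ and $\varepsilon=e^{-1/\sqrt\delta}$.

The *delay region* $\mathcal D(R)$ is the set of $d\in(0,\infty)^J$ for which there are schemes, one for each small $\delta$, with $p_{ej}\le\varepsilon$ and $\limsup_{\delta\to0}\delta^2D_j\le d_j$ for all $j$.

## IV. A GENERAL OUTER BOUND TO THE DELAY REGION

*Theorem 4.1:* Let $R$ be regular and $d\in(0,\infty)^J$. Suppose that, along some sequence $\delta\to0$, there are schemes with $p_{ej}\le\varepsilon$ and $\limsup\delta^2D_j\le d_j$ for all $j$. Then
$$\sum_{j=1}^J\frac{w_jV_j}{\sqrt{2\Gamma_jd_j}}\le1.$$

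We first divide the unused capacity among the receivers. We then measure how each share responds to past noise. A Lyapunov inequality completes the proof.

### A. Reduction to a window

Fix $\eta>0$ and put $\ell=\lceil\eta/\delta^2\rceil$. Choose $n=N\ell$ with $n\delta^3\to\infty$ and $n\varepsilon\to0$. Observe the system in a window of $n$ slots whose starting time is independent of the system and uniform on a long interval. If that interval is long enough, then:

- $\mathbb EQ_j\le\lambda_j(D_j+1)$ at every position in the window;
- the expected number of messages for receiver $j$ that arrive in the window and are wrongly estimated is at most $2\lambda_jn\varepsilon$.

Number the slots of the window $1,\dots,n$, and divide them into $N$ *cells* of length $\ell$. The symbols $\overline{\mathbb E}$ and $\overline{\mathbb P}$ include a uniform average over the slot index $i$ or the cell index $k$. Constants may depend on $\eta$.

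Let $\Xi$ consist of the starting time, all arrival counts, the shared randomness, and all messages and outputs that precede the window. Let $m_j$ be the contents of the messages for receiver $j$ that arrive in the window. Write
$$m_{\ge j}=(\Xi,m_j,\dots,m_J),\qquad m_{>j}=m_{\ge j+1},\qquad m=m_{\ge1},$$
with $m_{>J}=\Xi$. Given $m$, the inputs are deterministic and the slots are independent.

Apply Fano's inequality to each message, charging $\ln M_j$ for each one left unreleased. With $H_b$ the binary entropy, this gives
$$H(m_j|Y_j^n,\Xi)\le\lambda_j(D_j+1)\ln M_j+n\lambda_j\big(H_b(2\varepsilon)+2\varepsilon\ln M_j\big)=o(n\delta).$$
Define $S_j(t)=\ln\big[\mathbb P(Y_j^t|m_{\ge j})/\mathbb P(Y_j^t|m_{>j})\big]$. It follows that
$$\sum_jw_j\mathbb ES_j(n)\ge n(1-\delta-o(\delta)).\tag{4}$$

In slot $i$ we use the chain
$$U_{j,i}=(m_{\ge j},Y_{j-1}^{i-1},\dots,Y_J^{i-1}),\qquad 1\le j\le J+1,$$
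where $Y_0$ is empty. Denote its forecasts and information densities by $q_{j,i}$, $r_{j,i}$ and $\imath_{j,i}$. By degradedness, $r_{j,i}=\mathbb P(Y_{j,i}=\cdot\mid m_{>j},Y_j^{i-1})$. For $t\ge i$, let $Y_j^{t\setminus i}$ be $Y_j^t$ with slot $i$ omitted. We also need
$$\begin{aligned}
q'_{j,i}&=\mathbb P(Y_{j,i}=\cdot\mid m_{\ge j},Y_j^{i-1}),&&\\
\bar q_{j,i}&=\mathbb E[q_{j,i}|m],&\bar r_{j,i}&=\mathbb E[r_{j,i}|m],\\
\tilde q_{j,i}&=\mathbb P(Y_{j,i}=\cdot\mid m_{\ge j},Y_j^{t\setminus i}),\qquad&\tilde r_{j,i}&=\mathbb P(Y_{j,i}=\cdot\mid m_{>j},Y_j^{t\setminus i}).
\end{aligned}$$

Put $\sigma_i=1-\sum_jw_j\mathbb E\,\imath_{j,i}$, which is nonnegative, and $\tau_{j,i}=\mathbb ED(q_{j,i}\|q'_{j,i})$. Since $S_j(t)=\sum_{i\le t}\ln(q'_{j,i}/r_{j,i})(Y_{j,i})$, inequality (4) becomes
$$\frac1n\sum_i\Big(\sigma_i+\sum_jw_j\tau_{j,i}\Big)\le\delta+o(\delta).\tag{5}$$

*Lemma 4.1:* For any choice of $t=t(i)\in[i,n]$, each of the differences
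$$q_{j,i}-q'_{j,i},\qquad r_{j,i}-\bar r_{j,i},\qquad q_{j,i}-\bar q_{j,i},\qquad \tilde q_{j,i}-q'_{j,i}$$
has $\overline{\mathbb E}\|\cdot\|^2=O(\delta)$.

*Proof:* The first bound follows from (5) and Pinsker's inequality.

For the next two, consider a second chain, $U'_{j,i}=(m_{\ge j},Y_j^{i-1},\dots,Y_J^{i-1})$. Its forecasts are $q'_{j,i}$ and a vector $r'_{j,i}$ that is determined by $(m,Y_{j+1}^{i-1})$, or by $m$ alone if $j=J$. Its weighted rate is at most one in every slot, so
$$\sum_jw_j\mathbb ES_j(n)+\sum_{i,j}w_j\mathbb ED(r_{j,i}\|r'_{j,i})\le n.$$
By (4), $\overline{\mathbb E}\|r_{j,i}-r'_{j,i}\|^2=O(\delta)$. Given $m$, the vector $r_{j,i}$ is a function of $Y_j^{i-1}$. The maximal correlation bound therefore gives
$$\gamma\,\mathbb E\|r_{j,i}-\bar r_{j,i}\|^2\le\mathbb E\|r_{j,i}-r'_{j,i}\|^2.$$
The bound for $q_{j,i}$ follows, since $q_{1,i}=\bar q_{1,i}$ and $q_{j,i}=r_{j-1,i}T_j$ for $j\ge2$.

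The last difference vanishes for $j=1$. For $j\ge2$, condition throughout on $m_{\ge j}$, and write $Y=Y_{j-1}$ and $Z=Y_j$. The chain rule gives
$$\sum_i\tau_{j,i}=\sum_iI(Z_i;Y^{i-1}|Z^{i-1})=\sum_iI(Y_i;Z_{i+1}^n|Y^{i-1},Z^i).$$
The $i$th term on the right equals
$$I(Y_i;Z_{i+1}^n|Y^{i-1},Z^{i-1})-I(Z_i;Z_{i+1}^n|Y^{i-1},Z^{i-1}).$$
By (2), it is at least $\gamma I(Z_i;Z_{i+1}^n|Y^{i-1},Z^{i-1})$. Hence
$$\sum_iI(Z_i;Z_{i+1}^n|Z^{i-1})\le(1+1/\gamma)\sum_i\tau_{j,i}.$$
Pinsker's inequality completes the proof. ∎

### B. Division of the unused capacity

Put $\varphi_i=\mathbb E[\sum_jw_j\imath_{j,i}\mid U_{1,i}]-1$, so that $\mathbb E\varphi_i=-\sigma_i$.

*Lemma 4.2:* With sums taken over any one cell, $\mathbb E(\sum_i\varphi_i)^+\le C(\sum_i\sigma_i)^{1/2}$.

*Proof:* Define the orthogonal projections
$$\Pi_{j,i}=\mathbb E[\,\cdot\mid U_{j+1,i},Y_{j,i}]-\mathbb E[\,\cdot\mid U_{j+1,i}].$$
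Let $g\ge0$ be a bounded function of $U_{1,i}$. Reweight the law of the chain in proportion to $1+g$, and mark the new chain by a star. Its weighted rate is at most one, so
$$\mathbb E^*\varphi_i\le\sum_jw_j\mathbb E^*D(r^*_{j,i}\|r_{j,i}).$$
Bayes' rule gives
$$\frac{r^*_{j,i}}{r_{j,i}}(Y_{j,i})-1=\frac{\Pi_{j,i}g}{1+\mathbb E[g|U_{j+1,i}]}.$$
Use $D\le\chi^2$ and multiply by $\mathbb E(1+g)$. The result is
$$\mathbb E[g\varphi_i]\le\sigma_i+\sum_jw_j\|\Pi_{j,i}g\|_2^2.\tag{6}$$

Let $\mathcal E=\{\sum_i\varphi_i>0\}$ and $g_i=\mathbb P(\mathcal E|U_{1,i})$. Then
$$\Pi_{j,i}g_i=\Pi_{j,i}1_{\mathcal E}-\Pi_{j,i}(g_{i+1}-g_i).$$
For fixed $j$, the projections $\Pi_{j,i}$ are mutually orthogonal. Also, $(g_i)$ is a martingale with values in $[0,1]$. Hence $\sum_i\|\Pi_{j,i}g_i\|_2^2\le4$. Applying (6) to $g=ug_i$, with $u>0$, gives
$$\mathbb E\Big(\sum_i\varphi_i\Big)^+=\sum_i\mathbb E[g_i\varphi_i]\le\frac1u\sum_i\sigma_i+4u\sum_jw_j.$$
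Optimize over $u$. ∎

Let $b_{j,i}$ be $\ln(\bar q_{j,i}/\bar r_{j,i})(Y_{j,i})$ minus its conditional mean given $m$. Given $m$, these variables are bounded, centered and independent across slots. Put
$$\beta_{j,k}=\delta\sum_{i\in\text{cell }k}b_{j,i},\qquad f_{j,k}=\beta_{j,k}-\delta\big(S_j(k\ell)-S_j((k-1)\ell)\big).$$
Up to a shift that depends only on $m$, the variable $f_{j,k}$ is the scaled capacity that receiver $j$ leaves unused in cell $k$.

*Lemma 4.3:* There are variables $L_{j,k}=f_{j,k}-c_{j,k}(m)$, and nonnegative variables $L^*_{j,k}$ determined by $m$ and the outputs up to the end of cell $k$, such that
$$\overline{\mathbb P}(L_{j,k}\ne L^*_{j,k})\to0,\qquad \sum_jw_j\overline{\mathbb E}L^*_{j,k}\le\eta+o(1).$$

*Proof:* Let $\Lambda_k=\delta\ell+\sum_jw_jf_{j,k}$. By (4), $\overline{\mathbb E}\Lambda_k\le\eta+o(1)$. With $i$ ranging over cell $k$,
$$\frac{\Lambda_k}\delta=-\sum_i\varphi_i+\sum_{i,j}w_j\big(b_{j,i}-\imath_{j,i}+\mathbb E[\imath_{j,i}|U_{1,i}]\big)+\sum_{i,j}w_j\ln\frac{q_{j,i}}{q'_{j,i}}(Y_{j,i}).$$
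We bound the mean negative parts of the three terms, averaged over $k$.

- For the first term, Lemma 4.2 and (5) give $O(\sqrt{\ell\delta})$.
- The second term is a sum of martingale differences, and Lemma 4.1 gives $O(\sqrt{\ell\delta})$.
- For the third term, $\prod_i(q'_{j,i}/q_{j,i})(Y_{j,i})$ has mean one for each $j$, which gives $O(1)$.

Thus $\overline{\mathbb E}\Lambda_k^-=O(\sqrt\delta)$.

Put $\alpha=1/\ln(1/\delta)$. Let $c_{j,k}(m)$ be the lower $\alpha$-quantile of $f_{j,k}$ given $m$, so that
$$\mathbb P(L_{j,k}<0|m)\le\alpha\le\mathbb P(L_{j,k}\le0|m).$$
Write $\sum_jw_jL_{j,k}=\Lambda_k-e_k(m)$. Given $m$, the variable $L_{j,k}$ depends only on $Y_j^n$. By Lemma 2.1, the $L_{j,k}$ are all nonpositive with conditional probability at least $\alpha^C$. On that event $e_k^-\le\Lambda_k^-$. Consequently
$$\overline{\mathbb E}e_k^-\le\alpha^{-C}\,\overline{\mathbb E}\Lambda_k^-\to0.$$

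Set $L^*_{j,k}=L_{j,k}$ if $L_{1,k},\dots,L_{J,k}$ are all nonnegative, and $L^*_{j,k}=0$ otherwise. The second case has probability at most $J\alpha$. In both cases $\sum_jw_jL^*_{j,k}\le\Lambda_k^++e_k^-$. ∎

### C. Response to past noise

Fix a receiver $j$ and a lag $h\ge0$. For $i$ in cell $k\le N-h$, take $t=(k+h)\ell$ in the definitions of $\tilde q_{j,i}$ and $\tilde r_{j,i}$. Put
$$v_i=\mathrm{Var}_{X_i}\Big(\ln\frac{\bar q_{j,i}}{\bar r_{j,i}}\Big),\qquad a_i=\mathrm{Cov}_{X_i}\Big(\ln\frac{\bar q_{j,i}}{\bar r_{j,i}},\ln\frac{\tilde q_{j,i}}{\tilde r_{j,i}}\Big).$$
Let $v(k)$ and $a(k,h)$ be their averages over cell $k$. Both are bounded. Let $\mathcal F_{k,h}$ be the event that some message for receiver $j$ that arrived by the end of cell $k$ is still unreleased at time $t$.

*Lemma 4.4:* $\overline{\mathbb E}|v(k)-V_j|\to0$ and $\overline{\mathbb E}\big(a(k,h)-\Gamma_j1_{\mathcal F_{k,h}}\big)^+\to0$.

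*Proof:* We omit the index $j$ from $q$, $q'$, $\tilde q$ and $\tilde r$.

*Step 1: decoded cells.* Let $m^\circ$ be the part of $m_j$ that arrives by the end of cell $k$. Let $P$ be its posterior law given $(m_{>j},Y_j^t)$, and $P_i$ its posterior law given $(m_{>j},Y_j^{t\setminus i})$.

Outside $\mathcal F_{k,h}$, the receiver holds an estimate $\hat m$ of $m^\circ$. Since $1-\sum_uP(u)^2\le2(1-P(\hat m))$,
$$\mathbb E\big[1_{\mathcal F_{k,h}^c}(1-P(m^\circ))\big]\le4\lambda_jn\varepsilon\to0.$$
Bayes' rule gives $P\ge\gamma P_i$, so $1-P_i(m^\circ)\le(1-P(m^\circ))/\gamma$.

Let $q_i^\circ=\mathbb P(Y_{j,i}=\cdot\mid m_{>j},m^\circ,Y_j^{t\setminus i})$. Then $\|\tilde r_i-q_i^\circ\|_1\le2(1-P_i(m^\circ))$. By causality, $q_i'$ depends on $m_j$ only through $m^\circ$. Thus $q_i^\circ-q_i'$ is a conditional expectation of $\tilde q_i-q_i'$, and both are small by Lemma 4.1. We conclude that $\overline{\mathbb E}[1_{\mathcal F_{k,h}^c}\|\tilde q_i-\tilde r_i\|]\to0$, and therefore
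$$\overline{\mathbb E}\big[1_{\mathcal F_{k,h}^c}|a(k,h)|\big]\to0.$$

*Step 2: a law of large numbers.* For every Lipschitz function $\psi$ and symbol $y$, the cell averages of the following tend to zero in mean square:
$$\begin{aligned}
&\psi(r_{l,i},\dots,r_{J,i})\,\big(W_l(y|X_i)-r_{l,i}(y)\big),\qquad1\le l\le J,\\
&\psi(\tilde r_i,r_{j,i},\dots,r_{J,i})\,\big(W_j(y|X_i)-\tilde r_i(y)\big),\\
&\psi(\tilde q_i,\tilde r_i,r_{j,i},\dots,r_{J,i})\,\big(W_j(y|X_i)-\tilde q_i(y)\big).
\end{aligned}\tag{7}$$
To see this, write each line as a difference of two terms $\zeta_i=\psi\cdot(1\{Y=y\}-\pi_i(y))$. Here $Y$ is the relevant output in slot $i$, and $\pi_i$ is either the forecast or the channel row.

In the first line, both terms are bounded martingale differences, for the filtrations generated by $U_{l+1,i}$ and by $U_{1,i}$ respectively.

In the other lines, let $\mathcal G_i$ be generated by the outputs of receivers $j,\dots,J$ in the slots up to $t$ other than $i$, together with $m_{>j}$, $m_{\ge j}$ or $m$, according as $\pi_i$ is $\tilde r_i$, $\tilde q_i$ or $W_j(\cdot|X_i)$. Then $\mathbb E[\zeta_i|\mathcal G_i]=0$. For $i'\ne i$, overwriting the outputs of slot $i$ by fixed symbols makes $\zeta_{i'}$ measurable with respect to $\mathcal G_i$.

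Every coordinate of every forecast in $\zeta_{i'}$ has the form treated in Lemma 2.2, with $G$ an entry of a row $W_l(\cdot|X_{i'})$. That lemma and the Cauchy–Schwarz inequality give $\sum_{i\ne i'}|\mathbb E\zeta_i\zeta_{i'}|\le C\ell^{3/4}$ for each $i'$, the sum being over the cell. The cell average therefore has second moment $O(\ell^{-1/4})$.

*Step 3: identification of limits.* Regard $k$ as uniformly random. Suppose that, for some $c>0$ and along a subsequence, one of the events
$$\{v(k)\ge V_j+c\},\qquad\{v(k)\le V_j-c\},\qquad\{a(k,h)\ge\Gamma_j+c\}$$
has probability at least $c$. Condition on this event and choose $i$ uniformly in cell $k$. Along a further subsequence, $(X_i,r_{1,i},\dots,r_{J,i},\tilde r_i)$ converges in law to some $(X,r_1,\dots,r_J,\rho)$. Generate outputs from $X$ by the channel.

Quantities that tend to zero in mean still do so after this conditioning. The first line of (7) therefore shows that $r_1,\dots,r_J$ are the forecasts of the chain $U_{l+1}=(r_l,\dots,r_J)$, $U_1=(X,U_2)$.

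The variable $\varphi_i$ is a fixed continuous function of $(X_i,r_{1,i},\dots,r_{J,i})$. Its cell average tends to zero in mean, by Lemma 4.2 and (5). So the limiting chain is optimal. The other two lines of (7), with Lemma 4.1, show that $\rho$ satisfies (1).

By Lemma 4.1 again, we may remove the bars in $v_i$ and $a_i$, and replace $\tilde q_i$ by $q_i$. The conditional mean of $v(k)$ then tends to $V_j$, and that of $a(k,h)$ has a limit at most $\Gamma_j$. This contradicts the choice of the event. Together with Step 1, it proves the lemma. ∎

### D. Proof of Theorem 4.1

Pass to a subsequence along which $\overline{\mathbb E}L^*_{j,k}\to\eta\omega_j$ for every $j$. By Lemma 4.3,
$$\sum_jw_j\omega_j\le1.\tag{8}$$
Fix $j$ and drop it from the notation. Fix $\kappa>0$ and put
$$\mu=\omega+\kappa,\qquad\theta=\mu/V,\qquad\xi_k=\beta_k+\mu\eta.$$
Define $Z_0=0$ and
$$Z_k=e^{-\theta(L_k^*+\kappa\eta)}(Z_{k-1}+\xi_k).$$
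We bound $\bar Z=N^{-1}\sum_{k<N}\mathbb EZ_k$ in two ways.

*Lower bound.* For real $u$ and $z\ge0$,
$$(ue^{-\theta z}-2/\theta)^2\le(u-2/\theta)^2+2z/\theta,$$
because the derivative of the left side in $z$ is $2/\theta-2\theta(ue^{-\theta z}-1/\theta)^2$. Apply this at each step of the recursion and sum:
$$0\le\frac4{\theta^2}+\sum_{k=1}^N\Big[2\xi_k\Big(Z_{k-1}-\frac2\theta\Big)+\xi_k^2+\frac2\theta(L_k^*+\kappa\eta)\Big].$$
Given $m$ and the earlier cells, $\xi_k$ has mean $\mu\eta$. By Lemma 4.4, $\overline{\mathbb E}\xi_k^2\to\eta V+\mu^2\eta^2$. Taking expectations and dividing by $N\eta$ gives
$$2\mu\bar Z\ge V-\mu^2\eta-o(1).\tag{9}$$

*Upper bound.* Unrolling the recursion gives
$$Z_u=\sum_{k\le u}e^{-\theta\kappa\eta(u-k+1)}\,\xi_k\,e^{-\theta(L_k^*+\dots+L_u^*)}.\tag{10}$$
Fix the lag $h=u-k$, and put $G=L_k+\dots+L_{k+h}$ and $t=(k+h)\ell$. Let $\chi$ be a bounded function with two bounded continuous derivatives, such that $\chi(x)=e^{-\theta x}$ for $x\ge0$. By Lemma 4.3, replacing the last factor in (10) by $\chi(G)$ changes the averaged expectation of the term by $o(1)$.

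For $i$ in cell $k$, factor slot $i$ out of both probabilities in $S_j(t)$. This gives
$$G=G_i+\delta\Big(b_i-\ln\frac{\tilde q_i}{\tilde r_i}(Y_{j,i})\Big),$$
where $G_i$ is a function of $(m,Y_j^{t\setminus i})$. Given these variables, $Y_{j,i}$ has law $W_j(\cdot|X_i)$ and $b_i$ is centered. Expand $\chi$ about $G_i$, and then replace $\chi'(G_i)$ by $\chi'(G)$:
$$\mathbb E[\delta b_i\chi(G)]=\delta^2\,\mathbb E[\chi'(G)(v_i-a_i)]+O(\delta^3).$$

Sum this over the cell. With probability tending to one we have $G\ge0$, and then $\chi'(G)=-\theta\chi(G)$ and $0\le\chi(G)\le1$. Lemma 4.4 and the choice $\mu=\theta V$ give
$$\begin{aligned}
\overline{\mathbb E}[\xi_k\chi(G)]&=\eta\,\overline{\mathbb E}\big[\chi(G)\big(\mu-\theta v(k)+\theta a(k,h)\big)\big]+o(1)\\
&\le\theta\eta\Gamma\,\overline{\mathbb P}(\mathcal F_{k,h})+o(1).
\end{aligned}\tag{11}$$
In the limit, therefore, only undecoded cells contribute to $\bar Z$.

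It remains to count these cells. Delivery is in order. So, on $\mathcal F_{u-h,h}$ with $h\ge1$, every message that arrived in cell $u-h+1$ is counted in $Q(u\ell)$. The number of arrivals in a cell differs from $\lambda\ell$ by $O(\sqrt\ell)$ in mean. For fixed $h_0$ and $u>h_0$, we obtain
$$\lambda\ell\sum_{h=1}^{h_0}\mathbb P(\mathcal F_{u-h,h})\le\lambda(D+1)+O(h_0\sqrt\ell).$$
Hence $\eta\sum_{h=0}^{h_0}\overline{\mathbb P}(\mathcal F_{k,h})\le d+\eta+o(1)$.

Since $\mathbb E|\xi_k|$ is bounded, the lags above $h_0$ contribute $O(e^{-\theta\kappa\eta h_0})$ to the mean of (10), uniformly in $\delta$. Let $\delta\to0$ and then $h_0\to\infty$. By (11),
$$\limsup\bar Z\le\theta\Gamma(d+\eta).$$
Comparison with (9) gives $V-\mu^2\eta\le2\mu^2\Gamma(d+\eta)/V$. Letting $\kappa\to0$, we find
$$\omega_j\ge\frac{V_j}{\sqrt{2\Gamma_j(d_j+\eta)+V_j\eta}}.$$
Substitute this in (8) and let $\eta\to0$. ∎

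## V. DELAY FOR A STATE-INDEPENDENT SCHEDULING POLICY

*Theorem 5.1:* Let $R$ be regular and $d\in(0,\infty)^J$. If
$$\sum_{j=1}^Jw_j\sqrt{\frac{V_j}{2d_j}}\le1,$$
then $d\in\mathcal D(R)$. For each $\delta$, one fixed schedule and a superposition tree code suffice.

*Proof:* By a diagonal argument, we may assume that the inequality is strict. Put $g_j=\sqrt{V_j/(2d_j)}$, and choose $\kappa>0$ with $w\cdot g+2\kappa<1$. By condition (a), the tangent cone of $\mathcal C$ at $R$ is a half-space. Hence $(1-\delta)R+\delta(g+2\kappa R)\in\mathcal C$ for small $\delta$. Take a chain of bounded size whose rates dominate this vector.

Time is now divided into *frames* of length $\ell=\lceil(\delta^{-3}\ln(1/\varepsilon))^{1/2}\rceil$. By (3),
$$\delta^2\ell\to0,\qquad\ln\ell+\ln(1/\varepsilon)=o(\delta\ell).$$
Round the law of $U_1$ to a type with denominator $\ell$. This changes the rates by $O(\ell^{-1}\ln\ell)=o(\delta)$. Every limit of these chains is optimal, so their rates and variances converge to $R_j$ and $V_j$.

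*Schedule.* Put $s_j=\lceil\ell\lambda_j(1+\kappa\delta)\rceil$. At the start of each frame, the transmitter takes the oldest $s_j$ waiting messages for receiver $j$, padding with dummy messages if necessary. These form the frame's *payload* in layer $j$. Kingman's bound [20] says that a random walk reflected at zero, with drift $-a<0$ and step variance $\sigma^2$, has mean at most $\sigma^2/(2a)$. The mean number of messages left waiting is therefore $O(1/\delta)$.

*Code.* Fix a word $u_{J+1}$ of the prescribed type. For $j=J,\dots,1$, each frame, and each history of payloads in layers $j,\dots,J$ up to that frame, draw a word $u_j$ independently. It is uniform among the words of the prescribed type that map letter by letter to the corresponding $u_{j+1}$. The transmitter sends the input word determined by $u_1$. The codebook is the shared randomness.

*Decoder.* Let $\mathcal U_1$ be the alphabet of $U_1$, and put
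$$\Theta_l=s_l\ln M_l+|\mathcal U_1|\ln(\ell+1)+3\ln(1/\varepsilon).$$
For small $\delta$, we have $\delta\ell g_l\le\ell I_l-\Theta_l=o(\ell)$.

A *path* for receiver $j$ is a history of payloads in layers $j,\dots,J$. In a given frame, its layer-$l$ score is
$$\sum_{i\in\text{frame}}\ln\frac{P_{Y_j|U_l}(y_{j,i}|u_{l,i})}{P_{Y_j|U_{l+1}}(y_{j,i}|u_{l+1,i})}-\Theta_l.$$
Its *frame score* is the minimum of these over $l\ge j$. A path is *accepted* after frame $t$ if the sum of its last $h$ frame scores is nonnegative for every $h\le t$. Whenever some path is accepted, the receiver chooses one and uses it to release all outstanding messages of frames up to $t$. The search is over all paths, regardless of earlier decisions.

*Delay.* The types are fixed, so the frame scores of the true path are i.i.d. By (2), its layer-$l$ score for $l>j$ has mean at least a positive constant times $\ell$. Its layer-$j$ score has mean $o(\ell)$. By Hoeffding's inequality, the minimum is attained at $l=j$ except with probability exponentially small in $\ell$. All scores are $O(\ell)$. The frame score therefore has mean at least $\delta\ell g_j-o(1)$, variance $\ell(V_j+o(1))$, and fourth central moment $O(\ell^2)$.

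Let $B_t$ be the number of frames since the true path was last accepted, counting time zero as an acceptance. Let $\Sigma_h$ be the sum of its last $h$ frame scores. Then $B_t$ is the first index at which $(\Sigma_h)_{0\le h\le t}$ attains its minimum. By Sparre Andersen's theorem [19, Sec. XII.8], this index has the same law as the number of negative partial sums. Hence
$$\mathbb EB_t\le\sum_{h\ge1}\mathbb P(\Sigma_h<0),$$
where $\Sigma_h$ now denotes any sum of $h$ independent frame scores.

Take $h=\lceil u/(\delta^2\ell)\rceil$ with $u>0$. Lyapunov's central limit theorem gives $\limsup\mathbb P(\Sigma_h<0)\le\Phi(-g_j\sqrt{u/V_j})$, where $\Phi$ is the normal distribution function. The fourth moment gives the uniform bound $\min(1,C/u^2)$. By the reverse Fatou lemma,
$$\limsup_{\delta\to0}\ \delta^2\ell\sup_t\mathbb EB_t\le\int_0^\infty\Phi\big(-g_j\sqrt{u/V_j}\big)\,du=\frac{V_j}{2g_j^2}=d_j.$$
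During frame $t+1$, at most $s_j(B_t+1)$ scheduled messages are unreleased. The unscheduled ones number $O(\ell+1/\delta)=o(\delta^{-2})$ on average. Thus $\limsup\delta^2D_j\le d_j$.

*Errors.* Consider a wrong path after frame $t$. Let $l$ be its highest wrong layer, and suppose that this layer first differs from the truth in frame $t-h+1$. There are at most $M_l^{s_lh}$ such histories of layer $l$.

For each of them, given the true words and the outputs, the last $h$ words of layer $l$ are independent and uniform on their conditional type classes. Each such uniform law is at most $(\ell+1)^{|\mathcal U_1|}$ times the product law $\prod_iP(u_{l,i}|u_{l+1,i})$. By Markov's inequality, the last $h$ layer-$l$ scores have a nonnegative sum with probability at most $(\varepsilon^3M_l^{-s_l})^h$. Summing over histories, $h$ and $l$, some wrong path is accepted after frame $t$ with probability at most $2J\varepsilon^3$.

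Put $h_0=\lceil\delta^{-3}/\varepsilon\rceil$. The payload of frame $u$ can be released wrongly only if a wrong path is accepted after one of the frames $u,\dots,u+h_0-1$, or if $B_{u+h_0-1}\ge h_0$. This has probability at most
$$2Jh_0\varepsilon^3+C\delta^{-2}/h_0=o(\varepsilon).$$
Since $s_j/(\lambda_j\ell)\to1$, we have $p_{ej}\le\varepsilon$ for small $\delta$. ∎

## VI. DISPERSION INTERPRETATION OF THE DELAY REGION

For binary inputs, the delay region is determined by the normal $w$ and the dispersions $V_j$.

*Theorem 6.1 (Dispersion Interpretation):* Let the channel of Section II have a binary input, and let $\varepsilon$ satisfy (3). Let $R\in\mathcal C$ have positive coordinates, satisfy condition (a), and be the only maximizer of $w\cdot R'$ over $R'\in\mathcal C$. Then
$$\mathcal D(R)=\Big\{d\in(0,\infty)^J:\ \sum_{j=1}^Jw_j\sqrt{\frac{V_j}{2d_j}}\le1\Big\}.$$
For positive weights $c_j$, the infimum over all schemes with error rates at most $\varepsilon$ satisfies
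$$\inf\sum_jc_jD_j=\frac{1+o(1)}{2\delta^2}\Big(\sum_j(c_jw_j^2V_j)^{1/3}\Big)^3.\tag{12}$$

The choice $c_j=R_j/\ln M_j$ gives the least mean number of messages in the system, the quantity whose finiteness is established in [1]. The batch variances do not enter the limit, and neither does the choice of $\varepsilon$ within (3). The proof rests on the following lemma.

*Lemma 6.1:* Under the hypotheses of Theorem 6.1, $R$ is regular and $\Gamma_j=V_j$ for every $j$.

*Proof:* Since $R_j>0$, the two rows of $W_j$ differ. The forecasts are therefore equivalent to the martingale $\pi_{J+1},\dots,\pi_1=X$, where $\pi_j=\mathbb P(X=1|U_j)$. Conversely, every such martingale defines a chain. Let $H_j(\pi)$ be the entropy of $Y_j$ when $\mathbb P(X=1)=\pi$. This function is strictly concave, and
$$I_j=\mathbb E[H_j(\pi_{j+1})-H_j(\pi_j)].$$
The optimal martingale laws form a convex set, and all of them have rate vector $R$.

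Under an optimal law, $\pi_{J+1}$ is constant, for otherwise replacing it by its mean would increase $I_J$. Mixing two optimal laws shows that the constant is unique.

Suppose inductively that $(\pi_{J+1},\dots,\pi_{j+1})$ has the same finitely supported law in all optimal chains. Condition on one of its values, and suppose that $\pi_j$ has more than two support points. Let $g$ be the residual of $H_j(\pi_j)$ after least-squares regression on $1$ and $\pi_j$. It is bounded, and it is nonzero by strict concavity. Reweight this part of the law by $1\pm cg$, with $c$ small. We obtain two martingale laws whose average is optimal, so both are optimal. But their values of $I_j$ differ, which is a contradiction.

Thus $\pi_j$ has at most two conditional values. This also applies to a mixture of two optimal laws. Their conditional laws therefore lie on a common two-point set and have the same mean, so they coincide. This completes the induction and proves (b).

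Now let $\rho$ be an intermediate forecast, and condition on $U_{j+1}$. If $q_j$ has one value, then $q_j=\rho=r_j$ and there is nothing to prove. Otherwise call its values $q_+$ and $q_-$, and write $\rho_t=tq_++(1-t)q_-$. By (1),
$$\rho=\rho_t\ \text{ with }\ t=\mathbb P(q_j=q_+|\rho,U_{j+1}),\qquad r_j=\rho_{t_0}\ \text{ with }\ t_0=\mathbb E[t|U_{j+1}].$$
The rows of $W_j$ differ, so (1) also shows that the law of $X$ given $(q_j,\rho,U_{j+1})$ depends only on $q_j$. Define
$$K_\pm(g)=\mathbb E\Big[\mathrm{Cov}_X\Big(\ln\frac{q_\pm}{r_j},g\Big)\,\Big|\,q_j=q_\pm\Big],\qquad f(t)=tK_+(\ln\rho_t)+(1-t)K_-(\ln\rho_t).$$
Then
$$V_j-\mathbb E\,\mathrm{Cov}_X\Big(\ln\frac{q_j}{r_j},\ln\frac{q_j}\rho\Big)=\mathbb E[f(t)-f(t_0)].$$
By Jensen's inequality, it suffices to show that $f$ is convex.

With $u=(q_+-q_-)/\rho_t$, differentiation gives
$$f''(t)=K_+(2u-tu^2)+K_-\big(-2u-(1-t)u^2\big).$$
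The function $u$ increases with the ratio $q_+/q_-$, and it satisfies $tu\le1$ and $(1-t)u\ge-1$. Hence $2u-tu^2$ and $\ln(q_+/r_j)$ both increase with this ratio. Likewise, $-2u-(1-t)u^2$ and $\ln(q_-/r_j)$ both decrease with it. Two functions of one variable that are monotone in the same direction have nonnegative covariance under any law. So $f''\ge0$. ∎

*Proof of Theorem 6.1:* The formula for $\mathcal D(R)$ follows from Theorems 4.1 and 5.1 and Lemma 6.1. Theorem 4.1 holds along arbitrary subsequences, so $\delta^2\inf\sum_jc_jD_j$ converges to the minimum of $\sum_jc_jd_j$ over $\mathcal D(R)$. Put $x_j=w_j\sqrt{V_j/(2d_j)}$. We must minimize $\sum_jc_jw_j^2V_j/(2x_j^2)$ subject to $\sum_jx_j\le1$, and Hölder's inequality gives (12). ∎

*Example.* Let $W_j$ be binary symmetric with crossover probability $p_j$, where $0<p_1<\dots<p_J<1/2$. Write $a*b=a(1-b)+b(1-a)$. For $0=\alpha_0<\alpha_1<\dots<\alpha_J=1/2$, consider the boundary point
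$$R_j=H_b(\alpha_j*p_j)-H_b(\alpha_{j-1}*p_j).$$
Stationarity in each $\alpha_j$, $1\le j<J$, determines the positive ratio $w_j/w_{j+1}$. By Mrs. Gerber's lemma [21], $H_b(\pi*p_{j+1})$ is a strictly convex function of $H_b(\pi*p_j)$. Hence $w_jH_b(\pi*p_j)-w_{j+1}H_b(\pi*p_{j+1})$ is maximized exactly at $\pi\in\{\alpha_j,1-\alpha_j\}$. The weighted rate of a chain is the sum of the means of these functions at $\pi_{j+1}$, plus $w_J\mathbb EH_b(\pi_{J+1}*p_J)-w_1H_b(p_1)$. So $R$ is the only maximizer, and Theorem 6.1 applies at every such point. The dispersions are
$$V_j=p_j(1-p_j)\Big(a_j^2+b_j^2-2a_jb_j\frac{1-2\alpha_j}{1-2\alpha_{j-1}}\Big),$$
where
$$a_j=\ln\frac{1-\alpha_{j-1}*p_j}{\alpha_{j-1}*p_j},\qquad b_j=\ln\frac{1-\alpha_j*p_j}{\alpha_j*p_j}.$$
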